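\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{Limits of the Multiple Exchange Property for\\ Valuated Delta-matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murota proved that, for an M$^{\natural}$-concave function, a prescribed set $I$ can be exchanged together with at most $|I|$ further elements. Because of this bound, the property is meaningful for valuated (even) delta-matroids as well, and we determine how far it extends to them. For every $k\ge 2$ we construct an even delta-matroid in which it holds whenever $|I|<k$ but fails for a set of size $k$. For even $k$, the only exchange containing that set can be the complete swap of two arbitrarily distant feasible sets. The property does hold for every valuated delta-matroid when $I$ spans no edge in the fundamental graph of either feasible set, and this implies Murota's theorem. For every other pair of graphs on $I$ there are arbitrarily large valuated examples that admit only the complete swap.
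\end{abstract}

\section{Introduction}
\label{SCintro}

Exchange properties are a basic tool of matroid theory and of discrete convex analysis \cite{Mbook}. The multiple exchange theorem for matroid bases \cite{Bry73,Gre73,Woo74} was extended by Murota \cite{Mmult} to valuated matroids and M$^{\natural}$-concave functions $f$: given sets $X,Y$ and $I\subseteq X\setminus Y$, one can trade $I$ for some $J\subseteq Y\setminus X$ without decreasing $f(X)+f(Y)$. In \cite{Mstrong} he strengthened this by the cardinality condition $|J|\le |I|$.

The cardinality condition raises a question that cannot be asked without it. Even delta-matroids \cite{Bou87,Wen93} and valuated delta-matroids \cite{DW91} have a simultaneous exchange property for single elements, in which the second element may lie anywhere in the symmetric difference $X\sd Y$; see \cite{CDFS26} for a recent account. If $J$ is likewise allowed to range over the subsets of $(X\sd Y)\setminus I$, then multiple exchange without a bound on $|J|$ is trivial, since the largest $J$ merely swaps $X$ and $Y$. With the bound $|J|\le|I|$ it is a natural strengthening of the defining axiom, which is the case $|I|=1$.

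There is evidence for this strengthening. Murota's theorem gives it for valuated matroids when $I\subseteq X\setminus Y$. A theorem of Oki and Schwarcz \cite[Theorem~1.6]{OS25} gives it for matroids and arbitrary $I\subseteq X\sd Y$. These are the closest earlier results known to us. A Pfaffian expansion gives it for all representable valuated delta-matroids (Proposition~\ref{PRrep}).

We show that it is false in general, and we locate the point at which it fails. Already for $|I|=2$, and without valuations, the complete swap may be the only exchange available. Moreover, the requirements for $|I|\le 1$, $|I|\le2$, $|I|\le3,\ldots$ become strictly stronger at every step, in contrast to the equivalence of single and multiple exchange in \cite{Mstrong}. On the other hand, Murota's theorem extends to all valuated delta-matroids if $I$ spans no edge in the fundamental graphs at $X$ and $Y$, and no weaker condition on these two induced graphs gives any bound on $|J|$. Section~\ref{SCresult} states the results, and Sections~\ref{SChier} to~\ref{SCrep} contain the proofs.

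\section{Results}
\label{SCresult}

Throughout, $N$ is a finite set, $f:2^N\to\RR\cup\{-\infty\}$, and $\dom f=\{X\mid f(X)>-\infty\}$ is nonempty. We write $X-i$ for $X\setminus\{i\}$ and $p(X)$ for $\sum_{i\in X}p_i$. An empty maximum is $-\infty$. Our starting point is the following theorem. The case $|I|=1$ of its conclusion is the definition of M$^{\natural}$-concavity.

\begin{theorem}[Murota \cite{Mstrong}]\label{THmurota}
If $f$ is M$^{\natural}$-concave, $X,Y\in\dom f$ and $I\subseteq X\setminus Y$, then some $J\subseteq Y\setminus X$ with $|J|\le|I|$ satisfies
$f(X)+f(Y)\le f((X\setminus I)\cup J)+f((Y\setminus J)\cup I)$.
\end{theorem}

Let $X,Y\in\dom f$ and $I\subseteq X\sd Y$. We call $J\subseteq (X\sd Y)\setminus I$ a \emph{partner} of $I$ for $(X,Y)$ if
\begin{equation}\label{partner}
f(X)+f(Y)\le f(X\sd (I\cup J))+f(Y\sd (I\cup J)).
\end{equation}
The set $(X\sd Y)\setminus I$ is always a partner, which we call \emph{trivial}. For $k\ge1$ consider the condition:
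\begin{quote}
\textbf{($\Delta$-EXC$_k$)} \ For all $X,Y\in\dom f$, every $I\subseteq X\sd Y$ with $|I|\le k$ has a partner $J$ with $|J|\le |I|$.
\end{quote}

A \emph{valuated delta-matroid} \cite{DW91} is a function $f$ with the following property:
\begin{quote}
\textbf{($\Delta$-EXC)} \ For all $X,Y\in\dom f$ and $i\in X\sd Y$ there is $j\in (X\sd Y)-i$ with
$f(X)+f(Y)\le f(X\sd\{i,j\})+f(Y\sd\{i,j\})$.
\end{quote}
Equivalently, $f$ satisfies ($\Delta$-EXC$_1$) and the sizes of the members of $\dom f$ have the same parity. If the sizes are equal, $f$ is a \emph{valuated matroid}. If $f$ takes only the values $0$ and $-\infty$, we identify it with $\dom f$; these families are the \emph{even delta-matroids} \cite{Wen93}.

We call $f$ \emph{representable} if $f(Z)=\log|\Pf A[Z\sd Z_0]|$ for some $Z_0\subseteq N$ and some alternating matrix $A$ over a field with a non-archimedean, possibly trivial, absolute value. Here $A[Z]$ is the principal submatrix on $Z$, and its Pfaffian is $1$ for $Z=\emptyset$ and $0$ for odd $|Z|$. Representable functions are valuated delta-matroids \cite{DW91,Rin12}, and they have the multiple exchange property in full.

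\begin{proposition}\label{PRrep}
A representable valuated delta-matroid satisfies {\rm($\Delta$-EXC$_k$)} for all $k$.
\end{proposition}

The short proof is in Section~\ref{SCrep}. Our first main result, proved in Section~\ref{SChier}, says that in general none of these conditions follows from the preceding one.

\begin{theorem}\label{THhier}
For every $k\ge2$ there is an even delta-matroid that satisfies {\rm($\Delta$-EXC$_{k-1}$)} but not {\rm($\Delta$-EXC$_k$)}. If $k$ is even, it can be chosen to have members $X,Y$, with $|X\sd Y|$ arbitrarily large, and a set $I\subseteq X\sd Y$ of size $k$ that has only the trivial partner.
\end{theorem}

We next identify the hypothesis under which Theorem~\ref{THmurota} survives. For $X\in\dom f$ let $G_X[I]$ be the graph on $I$ in which distinct $i,j$ are adjacent when $X\sd\{i,j\}\in\dom f$. It is the subgraph induced on $I$ by the \emph{fundamental graph} at $X$.

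\begin{theorem}\label{THpos}
Let $f$ be a valuated delta-matroid, $X,Y\in\dom f$ and $I\subseteq X\sd Y$. If neither $G_X[I]$ nor $G_Y[I]$ has an edge, then $I$ has a partner $J$ with $|J|=|I|$.
\end{theorem}

For a valuated matroid and $I\subseteq X\setminus Y$, a comparison of cardinalities shows that both graphs are edgeless and that a partner of size $|I|$ lies in $Y\setminus X$. Hence Theorem~\ref{THpos} contains the multiple exchange theorem for valuated matroids, and it yields Theorem~\ref{THmurota} through the reduction in \cite[Section~4]{Mstrong}. Our second main result is that a single edge, on either side, is enough to destroy every bound on $|J|$.

\begin{theorem}\label{THneg}
Let $G$ and $H$ be simple graphs on a finite set $I$, not both edgeless. There are a valuated delta-matroid $f$ and $X,Y\in\dom f$, with $I\subseteq X\sd Y$ and $|X\sd Y|$ arbitrarily large, such that $G_X[I]=G$, $G_Y[I]=H$, and $I$ has only the trivial partner.
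\end{theorem}

Theorems~\ref{THpos} and~\ref{THneg} are proved in Sections~\ref{SCpos} and~\ref{SCneg}. Together they give a dichotomy.

\begin{corollary}\label{COdich}
Fix simple graphs $G,H$ on a finite set $I$. Over all valuated delta-matroids $f$ and all $X,Y\in\dom f$ with $I\subseteq X\sd Y$, $G_X[I]=G$ and $G_Y[I]=H$, the size of a smallest partner of $I$ is at most $|I|$ if $G$ and $H$ are both edgeless, and is unbounded otherwise.
\end{corollary}

Finally, the failure is one of integrality. The dual inequality behind the first proof in \cite{Mstrong} remains true for every $I$, and this gives a fractional exchange property, also proved in Section~\ref{SCpos}.

\begin{theorem}\label{THfrac}
Let $f$ be a valuated delta-matroid, $X,Y\in\dom f$ and $I\subseteq X\sd Y$. There are random subsets $J_1,J_2$ of $(X\sd Y)\setminus I$, always of size at most $|I|$, such that $\Pr[j\in J_1]=\Pr[j\in J_2]$ for every $j$ and
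\[
f(X)+f(Y)\le \mathbb{E}\,f(X\sd(I\cup J_1))+\mathbb{E}\,f(Y\sd(I\cup J_2)).
\]
\end{theorem}

\section{Proof of Theorem~\ref{THhier}}
\label{SChier}

We start from a family $\cL$ that has all multiple exchanges, and delete sets from a subfamily $\cS$. Exchanges of fewer than $k$ elements will be able to avoid $\cS$, while one exchange of $k$ elements will not. The idea of freely deleting unions of pairs comes from the oracle lower bounds for matroid parity of Lov\'asz \cite{Lov81} and Jensen and Korte \cite{JK82}.

\subsection{A criterion for small exchanges}
\label{SCcrit}

Let $k\ge2$, and let $\cS\subsetneq\cL$ be families of sets whose sizes all have the same parity. Consider the following conditions, in which $W=X\sd Y$.
\begin{itemize}
\item[(a)] For all $X,Y\in\cL$, the set $W$ has a partition into \emph{blocks} of size two such that $X\sd K\in\cL$ for every union $K$ of blocks.
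\item[(b)] Let $X\in\cS$, $Y\in\cL$, $I\subseteq W$, $|I|<k$, $|W\setminus I|\ge3$ and $j\in W\setminus I$. Then there is $j'\in (W\setminus I)-j$ such that $X\sd\{j,j'\}$ and $Y\sd\{j,j'\}$ belong to $\cL\setminus\cS$.
\end{itemize}
Condition (a) is an analogue of strong base orderability. It is symmetric in $X$ and $Y$, because $Y\sd K=X\sd(W\setminus K)$.

\begin{lemma}\label{LMcrit}
Assume {\rm(a)} and {\rm(b)}. If $f=0$ on $\cL\setminus\cS$, $-\infty\le f\le0$ on $\cS$, and $f=-\infty$ outside $\cL$, then $f$ satisfies {\rm($\Delta$-EXC$_{k-1}$)}. In particular, $f$ is a valuated delta-matroid.
\end{lemma}
\begin{proof}
Let $X,Y\in\dom f$, $I\subseteq W=X\sd Y$ and $\ell=|I|<k$. If $\ell=0$ take $J=\emptyset$, and if $|W|\le2\ell$ take the trivial partner. So assume $\ell\ge1$ and $|W|\ge2\ell+2$. As $f\le0$, it suffices to find $K$ with $I\subseteq K\subseteq W$ and $|K|\le2\ell$ such that $X\sd K$ and $Y\sd K$ lie in $\cL\setminus\cS$.

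Let $K_0\supseteq I$ be a union of exactly $\ell$ blocks from (a). Then $X'=X\sd K_0$ and $Y'=Y\sd K_0$ lie in $\cL$. If neither lies in $\cS$, take $K=K_0$. Otherwise assume by symmetry that $X'\in\cS$. We have $X'\sd Y'=W$ and $|W\setminus I|\ge\ell+2\ge3$. Apply (b) to $X'$, $Y'$, $I$ and any $j\in K_0\setminus I$, and take $K=K_0\sd\{j,j'\}$. This set contains $I$, and $|K|\le|K_0|$ because $j\in K_0$.
\end{proof}

In both constructions below, the ground set contains some designated disjoint two-element sets, called \emph{pairs}, and for $X\in\cS$ we have
\begin{equation}\label{pairs}
X\sd K\in\cS\iff K\text{ is a union of pairs},
\qquad
X\sd\{j,j'\}\in\cL\ \text{ for all } j\ne j'.
\end{equation}
This simplifies the verification of (b). In the setting of (b), call an element of $W$ \emph{lone} if it does not belong to a pair contained in $W$. The set $W_1$ of lone elements has even size. Call $j'\in(W\setminus I)-j$ \emph{admissible} if $\{j,j'\}$ is neither a pair nor equal to $W_1$. The first exclusion can occur only if $j$ is not lone, and the second only if $j$ is lone. So at most one candidate is excluded, and an admissible $j'$ exists. Also, a candidate $j'$ is admissible whenever exactly one of $j,j'$ is lone.

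For admissible $j'$, neither $\{j,j'\}$ nor $W\setminus\{j,j'\}$ is a union of pairs. By \eqref{pairs}, we get $X\sd\{j,j'\}\in\cL\setminus\cS$ and $Y\sd\{j,j'\}\notin\cS$. Hence (b) follows once we show that
\begin{equation}\label{need}
Y\sd\{j,j'\}\in\cL\quad\text{for some admissible } j'.
\end{equation}
To \emph{flip} an element in a set means to remove it if it is present and to add it otherwise.

\subsection{The construction for even $k$}
\label{SCeven}

Let $N$ be the union of $m>k$ pairs $P_1,\ldots,P_m$. A set $Z$ \emph{splits} a pair if it contains exactly one of its elements. Let $\sigma(Z)$ be the number of pairs split by $Z$, and put
\[
\cL=\{Z\mid |Z|\text{ is even},\ \sigma(Z)\le k\},\qquad \cS=\{Z\mid\sigma(Z)=0\}.
\]
A flip changes $\sigma$ by $\pm1$, so $\sigma$ is even on $\cL$ and \eqref{pairs} holds.

For (a), assume $\sigma(X)\ge\sigma(Y)$. Make every pair contained in $W$ a block. Each remaining element of $W$ lies in a pair split by exactly one of $X$ and $Y$; say that it has type $X$ or type $Y$ accordingly. There are at least as many elements of type $X$ as of type $Y$. Match each element of type $Y$ with its own element of type $X$, and match the other elements of type $X$ among themselves. Different blocks meet different pairs, and flipping a block in $X$ does not increase $\sigma$. This proves (a).

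For \eqref{need}, note that $\sigma(Y)=|W_1|$ and that flipping a lone element in $Y$ decreases $\sigma$. If $\sigma(Y)\le k-2$, or if $j$ is lone, any admissible $j'$ works. Otherwise $|W_1|=k>|I|$ and $j$ is not lone, and we take for $j'$ a lone element outside $I$.

By Lemma~\ref{LMcrit}, the family $\mathcal{F}=(\cL\setminus\cS)\cup\{N\}$ is an even delta-matroid satisfying ($\Delta$-EXC$_{k-1}$). Let $X$ consist of one element from each of $P_1,\ldots,P_k$, let $I$ consist of the other $k$ elements of these pairs, and let $Y=N$. Suppose that $J\subseteq P_{k+1}\cup\cdots\cup P_m$ is a partner of $I$. The set $Y\sd(I\cup J)\in\mathcal{F}$ splits $k+\sigma(J)$ pairs, so $\sigma(J)=0$. Then $X\sd(I\cup J)\in\mathcal{F}$ splits no pair, so it equals $N$. Thus $J$ is the trivial partner. Its size $2(m-k)$ is arbitrarily large, and Theorem~\ref{THhier} follows for even $k$.

\subsection{The construction for odd $k$}
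\label{SCodd}

Let $k\ge3$ be odd. Let $N$ be the disjoint union of a $k$-element set $I_0$, pairs $P_1,\ldots,P_k$, and one further element. Put
\[
\nu(Z)=|Z\cap I_0|+|\{s\mid P_s\subseteq Z\}|,\qquad
\cL=\{Z\mid |Z|\text{ is odd},\ \nu(Z)\le k\}.
\]
Let $\cS$ consist of the $k$-element sets that meet every pair. A flip changes $\nu$ by at most one and $\nu=0$ on $\cS$, so \eqref{pairs} holds.

For (a), assume $\nu(X)\ge\nu(Y)$. Form a set $T$ from $I_0$ by adding one element of each pair that is contained in $X$ or in $Y$, choosing this element in $W$ whenever the pair meets $W$. Then $|X\cap T|=\nu(X)$ and $|Y\cap T|=\nu(Y)$. Make a block of every pair with one element in $X\setminus Y$ and the other in $Y\setminus X$; such pairs avoid $T$. Match each element of $T\cap(Y\setminus X)$ with its own element of $T\cap(X\setminus Y)$, and match the rest of $W$ arbitrarily. Let $Z=X\sd K$ for a union $K$ of blocks. Then $Z\subseteq X\cup Y$, and $Z$ splits each block of the first kind. So a pair contained in $Z$ is contained in $X$ or in $Y$, and hence meets $T$. Therefore $\nu(Z)\le|Z\cap T|\le|X\cap T|\le k$, which proves (a).

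For \eqref{need}, we make two observations. First, flipping a lone element in $Y$ does not increase $\nu$. This is clear if it belongs to $Y$, and otherwise it belongs to $X$ and its pair is disjoint from $Y$. Second, there are $\nu(Y)$ lone elements whose flip decreases $\nu$: the elements of $Y\cap I_0$ and, in each pair contained in $Y$, the element outside $X$. There are now three cases.
\begin{itemize}
\item $\nu(Y)\le k-2$. Any admissible $j'$ works.
\item $\nu(Y)=k-1$. If $j$ is lone, any admissible $j'$ works. If $j$ is not lone and there is a lone element outside $I$, take it as $j'$. In the remaining case $W_1\subseteq I$, and $|W_1|\ge k-1\ge|I|$ gives $I=W_1$. Then $W\setminus I$ is a union of at least two pairs, each split by $Y$. In one that does not contain $j$, take as $j'$ the element belonging to $Y$. It is admissible, and its flip does not increase $\nu$.
\item $\nu(Y)=k$. Some lone element $h\notin I$ decreases $\nu$ when flipped. If $j=h$, any admissible $j'$ works. Otherwise take $j'=h$, which is admissible because $h$ is lone and $|W_1|\ge3$.
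\end{itemize}

By Lemma~\ref{LMcrit}, the family $\cL\setminus\cS$ is an even delta-matroid satisfying ($\Delta$-EXC$_{k-1}$). It contains $X=I_0$ and $Y=N\setminus I_0$. Suppose that $I=I_0$ has a partner $J$ with $|J|\le k$. From $\nu(I_0\cup(Y\setminus J))\le k$ we see that $J$ meets every pair. Hence $X\sd(I\cup J)=J\in\cS$, a contradiction. This completes the proof of Theorem~\ref{THhier}.

\begin{remark}
For $k=2$ and $m=4$, the example of Section~\ref{SCeven} has $|X\sd Y|=6$. No counterexample has a smaller distance, since the trivial partner suffices when $|I|\ge2$ and $|X\sd Y|\le4$. By Proposition~\ref{PRrep}, the delta-matroids of Theorem~\ref{THhier} are not representable over any field. For small non-representable delta-matroids in general, see \cite{NW26}.
\end{remark}

\begin{remark}
Take $k=2$ in Section~\ref{SCeven}, and let $J_0$ be the union of a proper subfamily of $\{P_3,\ldots,P_m\}$. By Lemma~\ref{LMcrit}, adding the single set $X\cup I\cup J_0$ to $\mathcal{F}$ gives another even delta-matroid, in which $J_0$ is a partner of $I$. A deterministic algorithm therefore needs at least $2^{m-2}-1$ membership queries to decide whether a two-element set has a nontrivial partner in an even delta-matroid on $2m$ elements.
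\end{remark}

\section{Proofs of Theorems~\ref{THpos} and~\ref{THfrac}}
\label{SCpos}

We follow \cite{Mmult,Mstrong} in passing to conjugate functions and applying Fenchel-type duality. The reduction of multiple exchange to an intersection problem goes back to Woodall \cite{Woo74}. In place of the submodularity of the conjugates used in \cite{Mmult,Mstrong}, we use a Lipschitz estimate.

\subsection{The dual inequality}

Property ($\Delta$-EXC) is preserved by replacing $f(Z)$ with $f(Z\sd Z_0)$, by adding a linear function, and by restricting to the subsets of a given set, as long as the domain stays nonempty. Replacing $f$ with the function $Z\mapsto f(X\sd Z)$ on the subsets of $X\sd Y$, we may thus assume $X=\emptyset$ and $Y=N$. All members of $\dom f$ then have even size.

Put $k=|I|$ and $R=N\setminus I$. For $J\subseteq R$ with $|J|\le k$ define
\[
f_1(J)=f(I\cup J),\qquad f_2(J)=f(R\setminus J),
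\]
and put $f_1(J)=f_2(J)=-\infty$ if $|J|>k$. For $q\in\RR^R$ let
\begin{equation}\label{conj}
g_s(q)=\max_{J\subseteq R}\{f_s(J)-q(J)\}\qquad(s=1,2).
\end{equation}
Both theorems rest on the next lemma, which needs no assumption on $I$.

\begin{lemma}\label{LMdual}
For all $q\in\RR^R$ we have $g_1(q)+g_2(-q)\ge f(\emptyset)+f(N)$. In particular, $\dom f_1$ and $\dom f_2$ are nonempty.
\end{lemma}

\subsection{A Lipschitz estimate and the proof of Lemma~\ref{LMdual}}

For $T\subseteq I$ and $p\in\RR^R$ put
\[
\gamma_T(p)=\max_{J\subseteq R}\{f(T\cup J)-p(J)\}.
\]
Call $T$ a \emph{trace} if $T=Z\cap I$ for some $Z\in\dom f$, that is, if $\gamma_T$ is finite. Both $\emptyset$ and $I$ are traces.

\begin{lemma}\label{LMlip}
For all $p,p'\in\RR^R$ we have
$\gamma_I(p')+\gamma_\emptyset(p)\le\gamma_\emptyset(p')+\gamma_I(p)+k\|p-p'\|_\infty$.
\end{lemma}
\begin{proof}
A maximal chain of traces from $\emptyset$ to $I$ has at most $k$ steps. By summing along it, it suffices to prove
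\begin{equation}\label{step}
\gamma_{T'}(p')+\gamma_T(p)\le\gamma_T(p')+\gamma_{T'}(p)+\|p-p'\|_\infty
\end{equation}
for consecutive members $T\subsetneq T'$. Extend $p$ and $p'$ by zero on $I$. Choose $Z,Z'$ with $Z\cap I=T$ and $Z'\cap I=T'$ such that $\gamma_T(p)=f(Z)-p(Z)$ and $\gamma_{T'}(p')=f(Z')-p'(Z')$. Apply ($\Delta$-EXC) to $Z$, $Z'$ and some $i\in T'\setminus T$, obtaining $j$.

The trace of $Z\sd\{i,j\}$ properly contains $T$ and is contained in $T'$, so it is $T'$. Consequently the trace of $Z'\sd\{i,j\}$ is $T$. Since $j$ belongs to exactly one of $Z$ and $Z'$,
\[
p(Z\sd\{i,j\})+p'(Z'\sd\{i,j\})=p(Z)+p'(Z')\pm(p_j-p'_j).
\]
Bounding $\gamma_{T'}(p)$ from below with $Z\sd\{i,j\}$, and $\gamma_T(p')$ with $Z'\sd\{i,j\}$, gives \eqref{step}.
\end{proof}

The cardinality constraint can be removed by a multiplier. The underlying concavity is known (see \cite{Mjump}), and we include its proof.

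\begin{lemma}\label{LMlag}
Let $h$ be a valuated delta-matroid on $R$ with $|J|\equiv k\pmod2$ for all $J\in\dom h$. Then
\[
\max_{|J|\le k}h(J)=\inf_{t\ge0}\ \max_{J\subseteq R}\{h(J)+t(k-|J|)\}.
\]
\end{lemma}
\begin{proof}
Put $\varphi(c)=\max\{h(J)\mid |J|=c\}$. Suppose that $\varphi(c)$ and $\varphi(c')$ are finite and $c'\ge c+4$. Choose sets $J,J'$ attaining them with $|J\sd J'|$ minimum, and apply ($\Delta$-EXC) with some $i\in J'\setminus J$. If the resulting $j$ were in $J\setminus J'$, then $J\sd\{i,j\}$ would attain $\varphi(c)$ and be closer to $J'$. Hence $j\in J'\setminus J$, and
$\varphi(c)+\varphi(c')\le\varphi(c+2)+\varphi(c'-2)$.
So $\varphi$ is finite exactly on an arithmetic progression of difference two, and is concave there.

The inequality ``$\le$'' of the lemma is clear. If the progression lies above $k$, both sides are $-\infty$. If $\varphi$ has a maximizer $c\le k$, then $t=0$ gives equality. Otherwise $\varphi(k)<\varphi(k+2)$ are both finite, and $t=(\varphi(k+2)-\varphi(k))/2$ gives equality by concavity.
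\end{proof}

\begin{proof}[Proof of Lemma~\ref{LMdual}]
The functions $J\mapsto f(I\cup J)-q(J)$ and $J\mapsto f(R\setminus J)+q(J)$ are finite at $J=R$ and satisfy the hypothesis of Lemma~\ref{LMlag}. Writing $p=q+t\mathbf{1}$ and $p'=q-t'\mathbf{1}$, where $\mathbf{1}$ is the all-one vector, we obtain
\[
g_1(q)=\inf_{t\ge0}\{\gamma_I(p)+kt\},\qquad
g_2(-q)=\inf_{t'\ge0}\{\gamma_\emptyset(p')+p'(R)+kt'\}.
\]
As $\|p-p'\|_\infty\le t+t'$, Lemma~\ref{LMlip} gives, for all $t,t'\ge0$,
\[
\gamma_I(p)+\gamma_\emptyset(p')+p'(R)+k(t+t')
\ \ge\ \gamma_\emptyset(p)+\gamma_I(p')+p'(R)
\ \ge\ f(\emptyset)+f(N).
\]
The last step takes $J=\emptyset$ in $\gamma_\emptyset$ and $J=R$ in $\gamma_I$.
\end{proof}

\subsection{Fractional and integral duality}

\begin{proof}[Proof of Theorem~\ref{THfrac}]
Consider the linear program of maximizing $\mathbb{E}f_1(J_1)+\mathbb{E}f_2(J_2)$ over distributions on $\dom f_1$ and $\dom f_2$, subject to $\Pr[j\in J_1]=\Pr[j\in J_2]$ for $j\in R$. Its dual, with multipliers $q_j$ for these constraints, is to minimize $g_1(q)+g_2(-q)$. The dual is feasible, and by Lemma~\ref{LMdual} it is bounded below by $f(\emptyset)+f(N)$. Hence the primal has a solution of at least this value.
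\end{proof}

For Theorem~\ref{THpos} we use the following case of Fenchel-type duality.

\begin{theorem}[{\cite[Theorem~8.21]{Mbook}; see also \cite[Theorem~3]{Mstrong}}]\label{THfenchel}
If $f_1,f_2$ are valuated matroids on $R$ and $g_1,g_2$ are given by \eqref{conj}, then
$\max_{J\subseteq R}\{f_1(J)+f_2(J)\}=\inf_{q\in\RR^R}\{g_1(q)+g_2(-q)\}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{THpos}]
We first show, by induction on $|Z|$, that
\begin{equation}\label{half}
|Z\cap I|\le|Z\setminus I|\qquad(Z\in\dom f).
\end{equation}
There is nothing to prove if $Z\cap I=\emptyset$. For $i\in Z\cap I$, property ($\Delta$-EXC) for $\emptyset$ and $Z$ gives $j\in Z-i$ with $\{i,j\}\in\dom f$ and $Z\setminus\{i,j\}\in\dom f$. Since $G_\emptyset[I]$ has no edge, $j\notin I$. The induction hypothesis for $Z\setminus\{i,j\}$ now gives \eqref{half}.

By \eqref{half}, all members of $\dom f_1$ have size exactly $k$. Let $J,J'\in\dom f_1$ and $i\in J\setminus J'$, and apply ($\Delta$-EXC) to $I\cup J$ and $I\cup J'$. The resulting $j$ cannot lie in $J\setminus J'$, since $I\cup(J\setminus\{i,j\})$ would violate \eqref{half}. So $j\in J'\setminus J$, and $f_1$ is a valuated matroid. The same argument for $Z\mapsto f(N\setminus Z)$, using that $G_N[I]$ has no edge, shows that $f_2$ is a valuated matroid. By Theorem~\ref{THfenchel} and Lemma~\ref{LMdual}, some $J$ satisfies $f_1(J)+f_2(J)\ge f(\emptyset)+f(N)$. It is a partner of size $k$.
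\end{proof}

\section{Proof of Theorem~\ref{THneg}}
\label{SCneg}

The definition of a partner is symmetric in $X$ and $Y$, so we may assume that $G$ has an edge $ab$. We construct a representable function $u$ that realizes $G$ and $H$, and attach to it the example of Section~\ref{SCeven} with $k=2$. The attachment uses the following fact.

\begin{theorem}[Kobayashi, Murota and Tanaka \cite{KMT07}]\label{THcomp}
Let $U,V,T$ be disjoint, and let $u$ and $v$ be valuated delta-matroids on $U\cup T$ and $V\cup T$. Then
\begin{equation}\label{comp}
f(Z)=\max_{T'\subseteq T}\{u((Z\cap U)\cup T')+v((Z\cap V)\cup T')\}\qquad(Z\subseteq U\cup V)
\end{equation}
is a valuated delta-matroid, provided that $\dom f\neq\emptyset$.
\end{theorem}

This is a special case of the convolution theorem for M-convex functions on jump systems \cite[Theorem~12]{KMT07}: negate the $T$-coordinates of one function, convolve, and set these coordinates to zero. See also \cite[Section~4.3]{Mnote}.

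\subsection{The two components}

Let $I'=\{i'\mid i\in I\}$ be a disjoint copy of $I$, and put $T=\{a',b'\}$ and $U=(I\cup I')\setminus T$. We work over the field $\mathbb{Q}((\varepsilon))$ of formal Laurent series, with $\log|x|$ equal to minus the order of $x$ in $\varepsilon$. Let $B$ and $C$ be skew-symmetric $I\times I$ matrices with entries $\pm\varepsilon$ on the edges of $G$ and of $H$, respectively, and zero elsewhere. With $E$ denoting the identity matrix, put
\[
D=C+CBC+CBCBC+\cdots,\qquad
A=\begin{pmatrix}B&E\\-E&D\end{pmatrix},
\]
where the blocks of $A$ are indexed by $I$ and $I'$. Every term of $D$ is skew-symmetric, so $u(Z)=\log|\Pf A[Z]|$ is a valuated delta-matroid on $I\cup I'=U\cup T$.

\begin{lemma}\label{LMu}
We have $u(Z)\le0$, with equality if and only if $Z$ is a union of sets $\{i,i'\}$. Moreover, for distinct $i,j\in I$:
\begin{itemize}
\item[\rm(1)] $u(\{i,j\})$ is finite if and only if $ij$ is an edge of $G$;
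\item[\rm(2)] $u(\{i,j\}\cup T)$ is finite only if $ij$ is an edge of $G$;
\item[\rm(3)] $u((I\cup I')\setminus\{i,j\})$ is finite if and only if $ij$ is an edge of $H$.
\end{itemize}
\end{lemma}
\begin{proof}
The entries of $A$ are power series, and $B\equiv D\equiv0$ modulo $\varepsilon$. This gives the first assertion and shows that $A$ is nonsingular. Statement (1) holds by the choice of $B$. The Pfaffian in (2) is, up to sign,
\[
A_{ij}A_{a'b'}-A_{ia'}A_{jb'}+A_{ib'}A_{ja'}.
\]
If $ij$ is not an edge of $G$, then $A_{ij}=0$ and $\{i,j\}\ne\{a,b\}$, so all three terms vanish.

For (3), the identity $D=C+DBC$ gives
\[
\begin{pmatrix}B&E\\-E&D\end{pmatrix}\begin{pmatrix}C\\E-BC\end{pmatrix}=\begin{pmatrix}E\\0\end{pmatrix},
\]
so $A^{-1}[I]=C$. By Jacobi's identity for complementary minors,
$\det A[(I\cup I')\setminus\{i,j\}]=C_{ij}^2\det A$.
\end{proof}

Let $V$ be a union of $m\ge1$ new pairs. For $Z\subseteq V$ and $T'\subseteq T$ define
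\begin{equation}\label{vdef}
v(Z\cup T')=
\begin{cases}
0&\text{if } Z\cup T'=\emptyset\ \text{ or }\ \sigma(Z)+|T'|=2,\\
-\infty&\text{otherwise}.
\end{cases}
\end{equation}
To see that $v$ is a valuated delta-matroid, complete $a'$ and $b'$ to pairs $\{a',a''\}$ and $\{b',b''\}$. By Section~\ref{SCeven} with $k=2$ and Lemma~\ref{LMcrit}, the family $(\cL\setminus\cS)\cup\{\emptyset\}$ on these $m+2$ pairs is an even delta-matroid. Its restriction to the subsets of $V\cup T$ is $\dom v$.

\subsection{Their composition}

Define $f$ on $N=U\cup V$ by \eqref{comp}, and let $X=\emptyset$ and $Y=N$. Then $f\le0$, and the choices $T'=\emptyset$ and $T'=T$ show that $f(X)=f(Y)=0$. By Theorem~\ref{THcomp}, $f$ is a valuated delta-matroid, and $|X\sd Y|\ge2m$.

By \eqref{vdef}, $v(T')$ is finite exactly for $T'\in\{\emptyset,T\}$, and $v(V\cup T')$ is finite exactly for $T'=T$. Thus, for distinct $i,j\in I$,
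\[
f(\{i,j\})=\max\{u(\{i,j\}),\,u(\{i,j\}\cup T)\},\qquad
f(N\setminus\{i,j\})=u((I\cup I')\setminus\{i,j\}).
\]
Lemma~\ref{LMu} gives $G_X[I]=G$ and $G_Y[I]=H$.

Now let $J$ be a partner of $I$, and put $K=I\cup J$. Since $f\le0$, we have $f(K)=f(N\setminus K)=0$, so in each case both terms in \eqref{comp} vanish for some $T'$. For $K$, the set $(K\cap U)\cup T'$ contains $I$, and Lemma~\ref{LMu} forces it to be $I\cup I'$. Hence $K\supseteq U$ and $T'=T$, and \eqref{vdef} gives $\sigma(K\cap V)=0$. It follows that $N\setminus K$ is a union of pairs in $V$. For this set the first term in \eqref{comp} is $u(T')$, which vanishes only for $T'=\emptyset$. So $v(N\setminus K)=0$ and $\sigma(N\setminus K)=0$, and \eqref{vdef} gives $N\setminus K=\emptyset$. Thus $J$ is trivial, which proves Theorem~\ref{THneg}.

\section{Proof of Proposition~\ref{PRrep}}
\label{SCrep}

We use a Laplace-type expansion of the Pfaffian. Expansions of this kind are classical \cite{Cai73}, and our derivation by counting over matchings parallels the determinantal criterion of \cite[Theorem~1.10]{OS25}.

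Let $X,Y\in\dom f$ and $I\subseteq X\sd Y$, and put $k=|I|$. The principal pivot transform of $A$ on $F=X\sd Z_0$ is an alternating matrix $A'$ with $\det A'[Z]=\det A[Z\sd F]/\det A[F]$ for all $Z$ \cite{Tuc60}. Replacing $A$ with $A'[X\sd Y]$ and ignoring an additive constant, we may assume $X=\emptyset$, $Y=N$ and $f(Z)=\log|\Pf A[Z]|$. Write $|N|=2r$. If $r\le k$ the trivial partner suffices, so let $r>k$.

The system
\begin{equation}\label{tri}
\sum_{s=e}^{k}c_s\binom{r-e}{s-e}=1\qquad(e=0,1,\ldots,k)
\end{equation}
is triangular with unit diagonal, so it has an integer solution $c_0,\ldots,c_k$. Let $\operatorname{sgn}(K)$ be the sign of the permutation that lists $K$ and then $N\setminus K$, each in increasing order. We claim that
\begin{equation}\label{laplace}
\Pf A=\sum_{s=0}^{k}c_s\sum_{K\supseteq I,\ |K|=2s}\operatorname{sgn}(K)\,\Pf A[K]\,\Pf A[N\setminus K].
\end{equation}
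Indeed, expand $\Pf A$ over the perfect matchings $M$ of $N$. The summand for $K$ is the sum of the terms of those $M$ for which $K$ is a union of edges of $M$. If exactly $e$ edges of $M$ meet $I$, then $e\le k$, and there are $\binom{r-e}{s-e}$ such sets $K\supseteq I$ of size $2s$ for $s\ge e$, and none for $s<e$. By \eqref{tri}, the term of $M$ occurs on the right of \eqref{laplace} with total coefficient one.

Since $|c_s|\le1$, the ultrametric inequality applied to \eqref{laplace} gives a set $K\supseteq I$ with $|K|\le2k$ and $|\Pf A|\le|\Pf A[K]|\cdot|\Pf A[N\setminus K]|$. Then $K\setminus I$ is a partner of size at most $k$, as required.

\end{document}
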